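# MINIMAX ESTIMATION OF BAND-LIMITED REGRESSION FUNCTIONS WITH SPECTRA OF BOUNDED VARIATION IN $L^p$, $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited function is to be recovered from $n$ noisy values, given bounds on its bandwidth and on the variation of its Fourier transform. For i.i.d. Gaussian errors and the best design with independent (fixed or random) observation points, the minimax value of $E\|\hat f_n-f\|_{L^p(\mathbb R)}^2$ is shown to have exact order $n^{-3/4+1/(2p)}$ for $2<p<6$, $n^{-2/3}(\ln n)^{5/3}$ for $p=6$, and $(\ln n/n)^{2/3}$ for $6<p\le\infty$. One random design and one estimator attain all these rates, even for arbitrarily dependent errors which have bounded second moments and are independent of the design. The lower bound at $p=6$ comes from a random Riesz product. For every finite $p>2$, uniform designs and linear estimators each lose a power of $n$.

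2020 *Mathematics Subject Classification*: 62G08, 62C20, 42A55, 94A20.

*Key words and phrases*: band-limited function, minimax risk, optimal design, Riesz product, dependent errors.

## 1. Introduction

Let $\mathcal F=\mathcal F(\Omega,M)$ be the class of real functions $f(t)=(2\pi)^{-1}\int F(\omega)e^{it\omega}d\omega$ such that $F$ vanishes outside $[-\Omega,\Omega]$ and has total variation at most $M$ on $\mathbb R$. We observe

$$y_j=f(u_j)+\eta_j,\qquad j=1,\dots,n,\tag{1}$$

where the errors are independent of the points $u_j$.

Popiński [14] studied such functions for points uniformly distributed in an expanding interval $[-T,T]$. His cardinal series estimator has integrated and pointwise mean-square errors $O(n^{-1/3})$, and $O(n^{-\gamma/3})$ when the error covariances decay like $l^{-\gamma}$, $0<\gamma<1$. Equidistant designs were treated earlier in [10]–[12].

We ask how far these rates can be improved when both the design and the estimator may be chosen. The error is measured in $L^p(\mathbb R)$, $2<p\le\infty$, a scale which leads from the integrated error to the largest pointwise error. For these norms the Plancherel identity no longer moves the loss to the frequency domain, where $\mathcal F$ is defined.

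By a *design* we mean independent points $u_1,\dots,u_n$ with arbitrary laws, so fixed designs are included. For independent $N(0,\sigma^2)$ errors, $\sigma>0$, put

$$\mathcal R_n(p)=\inf_{\text{designs}}\ \inf_{\hat f_n}\ \sup_{f\in\mathcal F}E\|\hat f_n-f\|_p^2 .$$

Our main result is that $\mathcal R_n(p)\asymp\psi_n(p)$, where

$$\psi_n(p)=\begin{cases}n^{-3/4+1/(2p)},&2<p<6,\\ n^{-2/3}(\ln n)^{5/3},&p=6,\\ n^{-2/3}(\ln n)^{2/3},&6<p\le\infty.\end{cases}\tag{2}$$

Throughout, $n$ is large and $L=\ln n$. Positive constants $c,C$ may depend on $\Omega,M,\sigma$ and the exponents of the norms. A change of units affects only these constants, so we normalize $\Omega$ and $M$ as convenient.

On the circle we use normalized Lebesgue measure, and $P[k]$ denotes the $k$th Fourier coefficient of $P$. The de la Vallée Poussin kernel $V_N$ satisfies $\|V_N\|_1\le3$ and $0\le V_N[k]\le1$, with $V_N[k]=1$ for $|k|\le N$ and $V_N[k]=0$ for $|k|\ge2N$ (see [18]). We write $\|z\|_{p,K}$ for the $\ell^p$ norm of a sequence restricted to $K$, and $\operatorname{sinc}t=\sin t/t$.

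We begin with some properties of the local averages $c_k(f)=\int_{k-1/2}^{k+1/2}f$.

**LEMMA 1.1.** *Let $\Omega=M=1$ and $f\in\mathcal F$. Then:*

(i) *$|f(t)|\le\min(1,1/|t|)$, and $|\int_{-T}^Tf|\le C$ for all $T>0$;*

(ii) *the numbers $kc_k(f)$ are the Fourier coefficients of a measure of total variation at most $C$;*

(iii) *$\|f\|_p\le C\|c(f)\|_p$ for $2\le p\le\infty$.*

*Proof.* Assertion (i) follows from $|F|\le1/2$ and integration by parts, since $\int_0^x\operatorname{sinc}$ is bounded. Next, $c_k(f)=(2\pi)^{-1}\int F(\omega)\operatorname{sinc}(\omega/2)e^{ik\omega}d\omega$, and integration by parts gives (ii). Let $\varphi$ be a Schwartz function whose Fourier transform is supported in $(-\pi,\pi)$ and equals $1/\operatorname{sinc}(\omega/2)$ on $[-1,1]$. Comparing Fourier transforms gives $f=\sum_kc_k(f)\varphi(\cdot-k)$, which implies (iii). ∎

The upper bounds rest on the next lemma. It says that many large Fourier coefficients of a measure can be detected by a short list of functionals of small norm. The proof combines Maurey's random sampling [13] with a truncation of the kind used in [3].

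**LEMMA 1.2.** *Let $K\subset\mathbb Z$ be finite and let $1\le d\le m\le|K|$ be integers. There is a set $\mathcal H(K,m,d)$ of at most $(2e|K|/d)^d$ real sequences $h$, with $\|h\|_2\le5/\sqrt m$, such that every trigonometric polynomial $\Phi$ with real coefficients $b_k$ satisfies*

$$b_m^*\le2\|\Phi\|_1\sqrt{\frac{\ln(m/d)}d}+\max_{h\in\mathcal H(K,m,d)}\Big|\sum_{k\in\mathbb Z}h_kb_k\Big|.\tag{3}$$

*Here $b_m^*$ is the $m$th largest of the numbers $|b_k|$, $k\in K$. For $d=m$ the sequences $h$ are supported in $K$.*

*Proof.* Put $\theta=2\sqrt{\ln(m/d)/d}$. For $D\subset K$ and signs $\epsilon_k$, $k\in D$, let

$$P_D=\frac1{|D|}\sum_{k\in D}\epsilon_ke^{ik\omega},\qquad H_D=P_D\,(1-\theta/|P_D|)_+,$$

with $H_D=0$ where $P_D=0$. The Fourier coefficients of $H_D$ are real, since $H_D(-\omega)=\overline{H_D(\omega)}$. Let $\mathcal H(K,m,d)$ consist of the coefficient sequences of those $H_D$ for which $|D|=d$ and $\|H_D\|_2\le5/\sqrt m$. There are at most $2^d\binom{|K|}d$ of them.

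Given $\Phi$, let $S\subset K$ index the $m$ largest $|b_k|$, and choose the signs so that $\epsilon_kb_k=|b_k|$. Since $|P_D-H_D|\le\theta$, every $D\subset S$ of size $d$ satisfies

$$b_m^*\le\sum_kP_D[k]b_k\le\theta\|\Phi\|_1+\sum_kH_D[k]b_k .$$

It remains to find such a $D$ with $\|H_D\|_2\le5/\sqrt m$.

Choose $D$ uniformly at random. Hoeffding's inequality for sampling without replacement [6], applied to real and imaginary parts, gives $\Pr\{|P_D(\omega)-P_S(\omega)|>x\}\le4e^{-dx^2/4}$. Hence, for every $\omega$,

$$E(|P_D-P_S|-\theta)_+^2\le\int_0^\infty8x\,e^{-d(\theta^2+x^2)/4}dx=\frac{16}m.$$

Now $|H_D|\le|P_S|+(|P_D-P_S|-\theta)_+$ and $\|P_S\|_2=m^{-1/2}$, so $E\|H_D\|_2^2\le25/m$. ∎

Section 2 constructs the estimator and bounds its error under dependent noise. Section 3 gives the lower bounds needed for $p\ne6$, and Section 4 settles the case $p=6$. Section 5 examines the cost of keeping the uniform design or the linearity of the estimator in [14].

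## 2. Convergence rates under dependent observation errors

Let $\Omega=M=1$. In this section the errors need only be independent of the design and satisfy

$$\frac1n\sum_{j=1}^nE\eta_j^2\le\sigma^2.\tag{4}$$

Define $Z\ge1$ by $Z^2=n^{-1}\sum_j(1+|\eta_j|)^2$, so that $EZ^2\le2+2\sigma^2$.

Take $T\le\sqrt n$ and an integer $N_0$ with $n^{1/10}\le N_0\le T/4$. Put $N_l=2^lN_0$ for all $l\ge0$ such that $N_l\le T/4$. Let the points $u_j$ have a common density $q$ satisfying

$$q\ge\frac1{4T}\ \text{ on }[-T,T],\qquad nq\ge\lambda_l>0\ \text{ on }[-4N_l,4N_l].\tag{5}$$

Define the blocks $K_*=\{|k|<N_0\}$ and $K_l=\{N_l\le|k|<2N_l\}$. Their union $K$ contains all integers with $|k|\le T/4$.

We use the following families of sequences $x$, discarding zero sequences and empty families:

- for each $l$ and $1\le d\le m\le2N_l$, the sequences $x_k=kV_{2N_l}[k]h_k$ with $h\in\mathcal H(K_l,m,d)$, said to be of level $l$;
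- for each $d=m\le|K_*|$, the family $\mathcal H(K_*,m,m)$, said to be of level $0$.

There are at most $T^2/3+T/2\le n$ families, and sequences of level $l$ vanish for $|k|\ge4N_l$. To a family $\mathcal X$ of level $l$ we assign the integer

$$B=\lceil8\ln(n^3|\mathcal X|)\rceil\le Cd\ln(4eN_l/d).\tag{6}$$

The inequality holds because $d\ln(4eN_l/d)$ increases with $d$ and $N_l\ge n^{1/10}$. In particular, $B\le CN_l\le n$.

Write $\bar f=(2T)^{-1}\int_{-T}^Tf$. For $x\in\mathcal X$ let

$$g_x^0=\sum_kx_k1_{[k-1/2,k+1/2)},\qquad g_x=g_x^0-\frac{\int g_x^0}{2T}\,1_{[-T,T]},$$

$$\Lambda_x(f)=\int fg_x=\sum_kx_k(c_k(f)-\bar f).$$

We estimate $\Lambda_x(f)$ by a median of means [9]. Form $B$ disjoint groups of $\lfloor n/B\rfloor$ observations, average $y_jg_x(u_j)/q(u_j)$ within each group, and let $\hat\Lambda_x$ be a median of these averages. Put

$$\mathcal D(f')=\max_{\mathcal X}\max_{x\in\mathcal X}\frac{|\Lambda_x(f')-\hat\Lambda_x|}{\|x\|_2\sqrt{B/\lambda_l}}.$$

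Our estimator $\hat f_n$ is the first member of a fixed $L^2$-dense sequence in $\mathcal F$ for which $\mathcal D\le\inf_{\mathcal F}\mathcal D+1$. Fitting a list of linear functionals in this way is Nemirovski's method of polyhedral estimation (see [7]).

**LEMMA 2.1.** *For every $f\in\mathcal F$, the event $\mathcal D(f)\le10Z$ has probability at least $1-n^{-2}$.*

*Proof.* By (5) and the Cauchy–Schwarz inequality,

$$\Gamma:=\int\frac{g_x^2}q\le2\int\frac{(g_x^0)^2}q+4\Big(\int g_x^0\Big)^2\le6\int\frac{(g_x^0)^2}q\le\frac{6n\|x\|_2^2}{\lambda_l}.$$

Condition on all the errors. The variables $y_jg_x(u_j)/q(u_j)$ are then independent, with variances at most $(1+|\eta_j|)^2\Gamma$. Each has mean $\Lambda_x(f)$, because $\int g_x=0$.

The variances of the group averages sum to at most $4B^2Z^2\Gamma/n$. By Chebyshev's inequality, the expected number of averages farther than $4Z\sqrt{B\Gamma/n}$ from $\Lambda_x(f)$ is at most $B/4$. By Hoeffding's inequality, this number reaches $B/2$ with probability at most $e^{-B/8}\le n^{-3}|\mathcal X|^{-1}$. Summing over all $x$ and $\mathcal X$ finishes the proof, since $4\sqrt6<10$. ∎

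Put $g=\hat f_n-f$ and $z_k=c_k(g)-\bar g$. On the event of Lemma 2.1, all our sequences $x$ satisfy

$$\Big|\sum_kx_kz_k\Big|\le21Z\|x\|_2\sqrt{B/\lambda_l}.\tag{7}$$

Since $g/2\in\mathcal F$, Lemma 1.1 gives $|\bar g|\le C/T$ and

$$c\|g\|_p\le\|c(g)\|_p\le\|z\|_{p,K}+CT^{1/p-1}.\tag{8}$$

**LEMMA 2.2.** *Let $v_l=(N_l^2/\lambda_l)\ln(e+N_l^3/\lambda_l)$. On the event of Lemma 2.1,*

$$\|z\|_{r,K_l}\le CZN_l^{-1}v_l^{1/2-1/r},\qquad4<r<\infty,\tag{9}$$

$$\|z\|_{p,K_*}\le CZN_0^{1/p}\lambda_0^{-1/2},\qquad2\le p<\infty,\tag{10}$$

$$\|z\|_{\infty,K_l}\le CZ\sqrt{L/\lambda_l},\qquad\|z\|_{\infty,K_*}\le CZ\sqrt{L/\lambda_0}.\tag{11}$$

*Proof.* By (3) with $d=m$, (6) and (7), the $m$th largest $|z_k|$ on $K_*$ is at most $CZ\sqrt{\ln(4eN_0/m)/\lambda_0}$. Both assertions about $K_*$ follow.

Now fix $l$, omit it from the notation, and put $\nu=N^2/\lambda$. Let $\Phi$ have the coefficients $b_k=kV_{2N}[k]z_k$, so that $b_k=kz_k$ on $K_l$. Lemma 1.1(ii) and Bernstein's inequality give

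$$\|\Phi\|_1\le C+|\bar g|\,\|V_{2N}'\|_1\le C.$$

The sequences $x$ built from $\mathcal H(K_l,m,d)$ have norm at most $20N/\sqrt m$. Thus (3), (6) and (7) yield

$$b_m^*\le CZ\Big(\sqrt{\frac{\ln(m/d)}d}+\sqrt{\frac{\nu d\ln(4eN/d)}m}\Big),\qquad1\le d\le m\le2N.\tag{12}$$

The choice $d=m=1$ completes the proof of (11).

We claim that

$$b_m^*\le CZ\sqrt v\,\phi(mv),\qquad\text{where }\ \phi(x)=\min(1,x^{-1/4})\sqrt{1+|\ln x|}.$$

Since $Nv\le(e+N\nu)^2$, we have $\nu\ln(4eNv)\le5v$. There are three cases.

- If $m\le1/v$, take $d=m$ in (12) and note that $\nu\ln(4eN/m)\le5v(1+|\ln(mv)|)$.
- If $1/v<m<v$, then $\sqrt v\,\phi(mv)\ge1$, while $b_m^*\le\|\Phi\|_1\le C$.
- Otherwise take $d=\lceil\sqrt{m/v}\,\rceil$. Then $1/v\le d\le\min(m,2\sqrt{m/v})$, and both square roots in (12) are at most $C(v/m)^{1/4}\sqrt{1+\ln(mv)}$.

For $r>4$ the function $\phi^r$ has a decreasing integrable majorant on $(0,\infty)$. Hence $\sum_m\phi(mv)^r\le C/v$, which proves (9). ∎

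We now choose the design as a mixture of uniform designs. Let $T=\sqrt n$ and $N_0=\lceil n^{1/4}\rceil$, and let $l_1$ be the first index with $N_{l_1}\ge(n/L)^{1/3}$. Take weights $\alpha_l$ which sum to one and are proportional to

$$(1+l)^{-2}+L^{-1}+(1+|l-l_1|)^{-2}.$$

The normalizing factor is of order one. Put

$$q=\frac1{4T}1_{[-T,T]}+\sum_l\frac{\alpha_l}{16N_l}1_{[-4N_l,4N_l]},\qquad\lambda_l=\frac{n\alpha_l}{16N_l}.\tag{13}$$

Neither this design nor the estimator depends on $p$ or $\sigma$.

**THEOREM 2.1.** *For the design (13) and any errors which are independent of it and satisfy (4),*

$$\sup_{f\in\mathcal F}E\|\hat f_n-f\|_p^2\le C\psi_n(p),\qquad2<p\le\infty.$$

*If in addition the errors form a strictly stationary sequence, then $\limsup_n\|\hat f_n-f\|_p^2/\psi_n(p)<\infty$ a.s. for every $f\in\mathcal F$.*

*Proof.* We show that $\|c(g)\|_p\le CZ\psi_n(p)^{1/2}$ on the event of Lemma 2.1. The case $p=\infty$ follows from $p=7$, so let $p<\infty$.

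The bound (10) and the last term of (8) are at most $CZn^{-3/8+1/(4p)}\le CZ\psi_n(p)^{1/2}$. It remains to sum over the blocks $K_l$. The three terms in $\alpha_l$ give, respectively,

$$v_l\le CN_0^{-1}8^l(1+l)^3,\qquad v_l\le CN_l^3L^2/n,\qquad v_l\le C8^{l-l_1}(1+|l-l_1|)^2.$$

For $2<p<6$ we can choose $r$ with $\max(4,p)<r<8p/(p+2)$. Hölder's inequality, (9) and the first bound on $v_l$ give

$$\|z\|_{p,K_l}\le CZN_0^{1/p-3/2}\,2^{l(1/p+1/2-4/r)}(1+l)^{3/2}.$$

Here $1/p+1/2-4/r<0$, so the sum over $l$ is at most $CZN_0^{1/p-3/2}$, as required.

For $p=6$, (9) and the second bound give $\|z\|_{6,K_l}^6\le CZ^6L^4/n^2$, and there are at most $CL$ blocks.

For $p>6$ we use the third bound, applying (9) with $r=p$ when $l\le l_1$ and with $r=5$ when $l>l_1$. This gives

$$\|z\|_{p,K_l}\le CZN_{l_1}^{-1}\,2^{-|l-l_1|\min(1/2-3/p,\,1/10)}(1+|l-l_1|),$$

and the sum over $l$ is at most $CZ(L/n)^{1/3}$.

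Outside the event of Lemma 2.1 we still have $\|g\|_p\le C$, so the first assertion follows. The second follows from the Borel–Cantelli lemma, since by the ergodic theorem $Z$ is a.s. bounded in $n$. ∎

## 3. Lower bounds for arbitrary designs

In all the lower bounds the errors are independent $N(0,\sigma^2)$ variables, and we take $\Omega=2\pi$. The cardinal functions $s_k(t)=\operatorname{sinc}(\pi(t-k))$ satisfy $\int s_k^2=1$ and $\sum_ks_k^2(t)=1$ [14, Lemma 1.2]. For a real sequence $a$ supported in $|k|\le\sqrt n$, let

$$f_a=\sum_ka_ks_k^2 .$$

Then $f_a(k)=a_k$, and $f_a$ has Fourier transform $(1-|\omega|/2\pi)_+\sum_ka_ke^{-ik\omega}$. A periodic function with mean zero is bounded by its variation over a period. Hence there is $c_0\in(0,1]$ such that

$$f_a\in\mathcal F\quad\text{whenever}\quad a_0=0\ \text{ and }\ \Big\|\sum_kka_ke^{ik\omega}\Big\|_1\le3c_0.\tag{14}$$

Let $\kappa$ be a real Schwartz function whose Fourier transform equals one on $[-2\pi,2\pi]$. An estimator $\hat f_n$ defines estimators $\hat a_k=(\hat f_n*\kappa)(k)$. Convolution with $\kappa$ followed by sampling at the integers is bounded from $L^p$ to $\ell^p$, so

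$$\|\hat a-a\|_p\le C\|\hat f_n-f_a\|_p.\tag{15}$$

It therefore suffices to bound Bayes risks for estimating $a$.

**LEMMA 3.1.** *For every design there are nonrandom numbers $w_k>0$, $|k|\le\sqrt n$, with $\sum_kw_k\le Cn$ and the following property. For any prior on $a$ and any nonnegative loss, the Bayes risk in model (1) with $f=f_a$ is at least half the Bayes risk in the model*

$$Y_k=a_k+w_k^{-1/2}\xi_k,\qquad|k|\le\sqrt n,\tag{16}$$

*where the $\xi_k$ are independent $N(0,1)$ variables. For the uniform design on $[-T,T]$ we also have $w_k\le C(n/T+L)$.*

*Proof.* Put $W_k=\sum_js_k^2(u_j)$ and $w_k=\sigma^{-2}(2EW_k+L)$. The bounds on $w_k$ follow from the two identities for $s_k$.

Since $W_k$ is a sum of independent variables with values in $[0,1]$, we have $Ee^{W_k}\le e^{2EW_k}$. Thus $\Pr\{W_k>\sigma^2w_k\}\le1/n$, and with probability at least $1/2$ we have $W_k\le\sigma^2w_k$ for all $|k|\le\sqrt n$.

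For such observation points Jensen's inequality gives $\sum_jf_a(u_j)^2\le\sigma^2\sum_kw_ka_k^2$ for all $a$. Consequently, the vector $(\sum_ks_k^2(u_j)Y_k)_j$ is Gaussian with mean $(f_a(u_j))_j$ and covariance at most $\sigma^2I$. Adding independent Gaussian noise reproduces the observations (1), so the conditional Bayes risk in (1) is at least the Bayes risk in (16). ∎

Write $\langle a,a'\rangle_w=\sum_kw_ka_ka_k'$. We need three standard facts (cf. [17]). Random signs are always symmetric.

**LEMMA 3.2.** *In model (16) the following assertions hold.*

(i) *If $a_k=\pm\mu_k$ with independent signs, then $E(\hat a_k-a_k)^2\ge c\mu_k^2$ for each $k$ with $w_k\mu_k^2\le C$, where $c>0$ depends only on $C$.*

(ii) *Let $a=a^0+\epsilon d_t$, where $a^0$ is fixed, $t$ is uniform on a finite set, $\epsilon$ is an independent sign, and $\|d_t\|_w^2\le A$. The total variation distance between the laws of $Y$ under this prior and under $a^0$ is at most $(e^AE\langle d_t,d_{t'}\rangle_w^2)^{1/2}$, where $t'$ is an independent copy of $t$.*

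(iii) *Suppose that $\|a\|_p\le A$ under a prior $\pi$, and that the laws of $Y$ under $\pi$ and under $a=0$ are at total variation distance $\Delta$. Then, under the equal mixture of these two priors, $E\|\hat a-a\|_p\ge\frac12(E_\pi\|a\|_p-A\Delta)$.*

*Proof.* Given the other signs, (i) is a two-point problem with Kullback–Leibler divergence $2w_k\mu_k^2$. In (ii) the $\chi^2$ divergence equals $E\cosh\langle d_t,d_{t'}\rangle_w-1$, and $\cosh x-1\le x^2e^{|x|}$. For (iii), put $X=\min(\|\hat a\|_p,A)$. Then $\|\hat a-a\|_p\ge\|a\|_p-X$ and $E_\pi X\le E_0\|\hat a\|_p+A\Delta$. ∎

**THEOREM 3.1.** *For $2\le p\le\infty$,*

$$\mathcal R_n(p)\ge c\max\{n^{-3/4+1/(2p)},\,(L/n)^{2/3}\}.$$

*Proof.* For any $N\le\sqrt n$, at least half of the indices $1\le k\le N$ satisfy $w_k\le Cn/N$. Call this set $S$.

First let $N=\lceil n^{1/4}\rceil$ and $a_k=\pm c_0N^{-3/2}$ for $1\le k\le N$, with independent signs. Condition (14) holds because $\sum k^2a_k^2\le c_0^2$. Hölder's inequality and Lemma 3.2(i), applied on $S$, give

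$$E\|\hat a-a\|_p^2\ge N^{2/p-1}\sum_{k=1}^NE(\hat a_k-a_k)^2\ge cN^{2/p-3}.\tag{17}$$

Next let $N=\lceil(n/L)^{1/3}\rceil$ and $a=\epsilon d_t$, where $d_t=\beta N^{-1}1_{\{t\}}$ and $t$ is uniform on $S$. For a small constant $\beta$, condition (14) holds and $\|d_t\|_w^2\le L/6$. Lemma 3.2(ii) gives $\Delta^2\le2n^{1/6}L^2/N\to0$, and Lemma 3.2(iii) gives $E\|\hat a-a\|_p\ge c/N$.

Both bounds now follow from (15) and Lemma 3.1. ∎

## 4. The critical exponent

At $p=6$ all the blocks contributed equally to our upper bound. To match it we must hide functions on about $\ln n$ time scales at once, although on each scale the spectrum already has variation of order one. We keep the total variation bounded by multiplying the scales in a Riesz product [18]. The factors are made bounded by means of the complex products of Salem and Zygmund [15].

The difficulty is to show that the cross terms do not reveal the function. We do this by inserting one random term at a time, starting from the largest scale.

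**THEOREM 4.1.** $\mathcal R_n(6)\ge cn^{-2/3}(\ln n)^{5/3}$.

*Proof.* Fix a design and the corresponding model (16).

*Step 1: choice of scales.* Put $\delta=1/100$ and $J=\lfloor\delta\log_{16}n\rfloor$. In this proof, for $0\le j\le J$,

$$N_j=16^j\big\lceil16^{-J}(n/L^2)^{1/3}\big\rceil,\qquad m_j=(N_J/N_j)^3.$$

Then

$$N_J\asymp(n/L^2)^{1/3},\qquad N_0\ge n^{-\delta}N_J,\qquad\sum_jm_j\le2n^{3\delta},\qquad2^J\le n^{\delta/4}.$$

The sets $A_j=\{N_j/2<|k|\le8N_j\}$ are disjoint and lie in $|k|\le\sqrt n$. Let $n_j=\sum_{k\in A_j}w_k$. Since $\sum_j\sum_{l\ge j}2^{j-l}n_l\le Cn$, there is a set $\mathcal J$ of at least $J/2$ indices $j$ such that

$$\sum_{l=j}^J2^{j-l}n_l\le Cn/J.\tag{18}$$

Put $\rho_k=w_k/k^2$ on $\bigcup_jA_j$ and $\rho_k=0$ elsewhere. Write $\|P\|_\rho^2=\sum_k\rho_k|P[k]|^2$, and let $H=\{k:\rho_k>n^{1/6}\}$.

*Step 2: the product.* The kernel $G_j=2\cos(3N_j\omega)V_{N_j}$ satisfies $\|G_j\|_1\le6$ and $0\le G_j[k]\le1$. Its coefficients equal one for $2N_j\le|k|\le4N_j$ and vanish unless $N_j<|k|<5N_j$. For a constant $0<\beta\le1/12$, consider

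$$R=\prod_{j=0}^J(1+Q_j),\qquad Q_j=\beta\,G_j*\operatorname{Im}\Pi_j .$$

Initially all $\Pi_j$ equal $1$. We run through $j\in\mathcal J$ in decreasing order and make $m_j$ *insertions* for each $j$. An insertion multiplies $\Pi_j$ by

$$1+i\epsilon m_j^{-1/2}\cos t\omega,$$

where $\epsilon=\pm1$ and $t\in(2N_j,4N_j]$ is an integer. Both are chosen in Step 3.

At every stage $|\Pi_j|\le(1+1/m_j)^{m_j/2}\le2$, so $Q_j$ is real and even with $|Q_j|\le1$. Since $\sum_{j<l}5N_j<N_l/3$, a product of distinct $Q_j$ with largest index $l$ has all its frequencies in $A_l$. Therefore

$$R\ge0,\qquad\|R\|_1=R[0]=1,\qquad\|R\|_\infty\le2^{J+1}.\tag{19}$$

*Step 3: the prior.* Consider an insertion with index $j$, and let $U=\operatorname{Re}\Pi_j$ just before it. At this stage $Q_l=0$ for $l<j$. Hence the insertion adds $\epsilon D_t$ to $R$, where

$$D_t=\beta m_j^{-1/2}\,\big(G_j*(U\cos t\omega)\big)\prod_{l>j}(1+Q_l).$$

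The frequencies of $D_t$ lie in $\bigcup_{l\ge j}A_l$, and its coefficients on $A_l$ do not change if the factors with indices above $l$ are deleted. Convolution with $G_j$ is a contraction in $L^2$, while $U$ and each $1+Q_l$ are bounded by $2$. So for real $x_t$,

$$\sum_{k\in A_l}\Big(\sum_tx_tD_t[k]\Big)^2\le\frac{4\beta^24^{l-j}}{m_j}\|x\|_2^2,\qquad\Big\|\sum_tx_tD_t\Big\|_2\le2^J\|x\|_2.\tag{20}$$

The first inequality implies $\sum_tD_t[k]^2\le4\beta^24^{l-j}/m_j$ for each $k\in A_l$. Together with (18) and $m_jN_j^3=N_J^3$, this yields

$$\sum_t\|D_t\|_\rho^2\le\frac{16\beta^2}{m_j}\sum_{l\ge j}\frac{4^{l-j}n_l}{N_l^2}\le\frac{C\beta^2n}{Jm_jN_j^2}\le C\beta^2N_jL .$$

Fix $\beta$ so small that the last expression is at most $\delta N_jL/2$. Call $t$ *admissible* if it has not been used before and

$$\|D_t\|_\rho^2\le\delta L.\tag{21}$$

Of the $2N_j$ candidates, at most $N_j/2$ violate (21) and at most $m_j\le N_j/2$ have been used. Thus at least $N_j$ are admissible, whatever the earlier choices were. We choose $t$ uniformly among them, and $\epsilon$ as a fresh random sign.

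For a real even polynomial $P$, define $a(P)_k=c_0P[k]/k$ if $k\notin H\cup\{0\}$, and $a(P)_k=0$ otherwise. Our prior is the law of $a=a(R)$ after the last insertion.

By (21), the coefficients of each increment have $\ell^2$ norm at most $L^{1/2}n^{-1/12}$ on $H$. Therefore

$$\Big(\sum_{k\in H}R[k]^2\Big)^{1/2}\le2n^{3\delta-1/12}L^{1/2}=o(n^{-\delta}).\tag{22}$$

It follows from (19) and (22) that $\|\sum ka_ke^{ik\omega}\|_1\le c_0(2+o(1))$. Hence $f_a\in\mathcal F$ by (14).

*Step 4: the prior is almost indistinguishable from zero.* Condition on the choices preceding an insertion. That insertion adds $\epsilon d_t$ to the sequence $a(R)$, where $d_t=a(D_t)$ and

$$\langle d_t,d_{t'}\rangle_w=c_0^2\sum_{k\notin H}\rho_kD_t[k]D_{t'}[k].$$

For admissible $t$ we have $\|d_t\|_w^2\le\delta L$. The transposed form of the second inequality in (20) gives

$$\sum_{t'}\langle d_t,d_{t'}\rangle_w^2\le4^J\sum_{k\notin H}\rho_k^2D_t[k]^2\le4^Jn^{1/6}L .$$

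By Lemma 3.2(ii), the insertion changes the conditional law of $Y$ in total variation by at most

$$(n^\delta4^Jn^{1/6}L/N_0)^{1/2}\le n^{3\delta/2-1/12}.$$

By convexity the same bound holds after averaging over the earlier choices. Summing over all insertions, we find that the final law of $Y$ and its law for $a=0$ are at distance

$$\Delta\le2n^{9\delta/2-1/12}.\tag{23}$$

*Step 5: the prior is far from zero in $\ell^6$.* Consider again one insertion with index $j$, and let $R$ now denote the final product. Its sign $\epsilon$ is independent of $t$ and of the past, and all later increments have conditional mean zero. Hence

$$E\,\epsilon R[t]=E\,D_t[t]=\tfrac12\beta m_j^{-1/2}\,E\big(U[0]+U[2t]\big).$$

The successive values of $\Pi_j$ form a martingale starting from $1$, so $EU[0]=1$. Given the past, $t$ is uniform on at least $N_j$ integers. Parseval's identity and $|U|\le2$ thus give $E|U[2t]|\le2N_j^{-1/2}$. Consequently,

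$$E|R[t]|\ge\tfrac14\beta m_j^{-1/2}.$$

Let $S_j$ be the set of the $m_j$ distinct integers used with index $j$. Put $\tilde a_k=c_0R[k]/k$ for $k\ne0$ and $\tilde a_0=0$. By the last bound and Hölder's inequality,

$$cJ\le E\sum_{j\in\mathcal J}\sum_{t\in S_j}N_jm_j^{-1/2}|\tilde a_t|\le\Big(\sum_{j\in\mathcal J}(N_jm_j^{1/3})^{6/5}\Big)^{5/6}E\|\tilde a\|_6 .$$

Since $N_jm_j^{1/3}=N_J$, this gives $E\|\tilde a\|_6\ge cJ^{1/6}/N_J$. By (22), $\|a-\tilde a\|_6=o(n^{-\delta}/N_0)=o(1/N_J)$, so also $E\|a\|_6\ge cJ^{1/6}/N_J$.

Finally, (19) shows that $\|a\|_6\le\|a\|_2\le A:=4n^{5\delta/4}/N_J$ always holds. By (23),

$$A\Delta\le8n^{23\delta/4-1/12}/N_J=o(1/N_J).$$

Lemma 3.2(iii) now gives

$$E\|\hat a-a\|_6\ge cJ^{1/6}/N_J\ge cn^{-1/3}L^{5/6}.$$

Jensen's inequality, Lemma 3.1 and (15) complete the proof. ∎

Theorems 2.1, 3.1 and 4.1 together give the main result.

**COROLLARY 4.1.** *For i.i.d. centred Gaussian errors and designs with independent points, $\mathcal R_n(p)\asymp\psi_n(p)$ for all $2<p\le\infty$, where $\psi_n(p)$ is given by (2).*

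The next corollary shows that rough spectra are essential in Theorem 4.1. Let $\mathcal F_2$ consist of those $f\in\mathcal F$ for which $F$ is absolutely continuous on $\mathbb R$ and $\|F'\|_2\le M$.

**COROLLARY 4.2.** *In the setting of Corollary 4.1, the minimax risk over $\mathcal F_2$ has order $\psi_n(p)$ for $2<p\le\infty$, $p\ne6$. For $p=6$ it is $O(n^{-2/3}L^{4/3})=o(\psi_n(6))$.*

*Proof.* The priors in Theorem 3.1 have $\sum k^2a_k^2$ bounded, so they lie in $\mathcal F_2$ after multiplication by a constant. This settles $p\ne6$.

For $p=6$, use the design (13) and the estimator of Section 2 with $\mathcal F_2$ in place of $\mathcal F$. Then $\sum k^2c_k(g)^2\le C$. On the event of Lemma 2.1, (11) and $|\bar g|\le Cn^{-1/2}$ give $|c_k(g)|\le CZL\sqrt{|k|/n}$ on $\bigcup_lK_l$. The sum of $c_k(g)^6$ over this set is therefore at most $CZ^4L^4/n^2$. As in Theorem 2.1, the remaining indices contribute at most $CZn^{-1/3}$ to $\|c(g)\|_6$. ∎

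## 5. Uniform designs and linear estimators

Let $\mathcal R_n^U(p)$ be defined like $\mathcal R_n(p)$, but with the designs restricted to those of [14]. That is, the points are independent and uniform on $[-T,T]$, and $T>0$ may be chosen freely.

**THEOREM 5.1.** *For $2<p<\infty$,*

$$\mathcal R_n^U(p)\asymp n^{-\frac{2(p-1)(3p-2)}{p(9p-8)}},$$

*whereas $\mathcal R_n^U(\infty)\asymp(L/n)^{2/3}$.*

*Proof.* Let $p<\infty$, and put

$$T_n=n^{(3p-2)/(9p-8)},\qquad\lambda=\frac n{2T_n},\qquad N_0=\lceil\lambda^{1/3}\rceil.$$

Both $N_0^{2/p-3}$ and $T_n^{2/p-2}$ have the asserted order.

For the upper bound, apply Section 2 with $T=T_n$ and $\lambda_l=\lambda$. Then $v_l\le CN_0^{-1}4^l(1+l)$. Hölder's inequality and (9) with $r=2p$ give

$$\|z\|_{p,K_l}\le CZN_0^{1/p-3/2}\,2^{-l/(2p)}(1+l)^{1/2}.$$

It remains to sum over $l$ and use (8) and (10).

For the lower bound, suppose first that $T\ge T_n$. Then $w_k\le CN_0^3$ in Lemma 3.1, so (17) holds with $N=N_0$.

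Suppose now that $T<T_n$. Take a nonzero real smooth function $\chi$ supported in $(1,2)$, and put $\chi_n=T_n^{-1}\chi(\cdot/T_n)$. Let $f=\beta\,\kappa_1*\chi_n$, where $\kappa_1$ is a real Schwartz function whose Fourier transform is supported in $[-\Omega,\Omega]$ and equals one near zero. The variation of the Fourier transform of $\chi_n$ does not depend on $n$, so $f\in\mathcal F$ for a small constant $\beta$.

The Fourier transform of $\chi$ decays faster than any power, which gives $\|f-\beta\chi_n\|_\infty=O(1/n)$. Thus $\|f\|_p\ge cT_n^{1/p-1}$, while $|f|=O(1/n)$ on $[-T,T]$. The Kullback–Leibler divergence between the observations for $f$ and for $0$ tends to zero, so the risk is at least $cT_n^{2/p-2}$.

For $p=\infty$, take $T_n=(n/L)^{1/3}$ in the upper bound and use (8) and (11). The matching lower bound is in Theorem 3.1. ∎

An estimator is *linear* if it has the form $\sum_jy_j\varphi_j$, where the functions $\varphi_j\in L^p(\mathbb R)$ may depend on all the observation points.

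**THEOREM 5.2.** *For independent $N(0,\sigma^2)$ errors, every design and every linear estimator,*

$$\sup_{f\in\mathcal F}E\|\hat f_n-f\|_p^2\ge cn^{-2/3+2/(3p)},\qquad2\le p\le\infty.$$

*Proof.* Let $N=\lceil n^{1/3}\rceil$. Put $\mu_k=c_0V_N[k-2N]/k$ for $0<k<4N$, and $\mu_k=0$ otherwise. Take $a_k=\mu_k\cos(k\theta+\vartheta)$, where $\theta$ and $\vartheta$ are independent uniform angles. Since $\|V_N\|_1\le3$, condition (14) holds. The $a_k$ are centred and uncorrelated, with variances $\mu_k^2/2$.

For a linear estimator and given observation points, the expectation over the errors of $\sum_{k=N}^{3N}(\hat a_k-a_k)^2$ is a quadratic form in $a$ plus a constant. Its average is therefore unchanged if the prior is replaced by independent variables $a_k=\pm\mu_k/\sqrt2$.

At least $N$ indices in $[N,3N]$ satisfy $w_k\le CN^2$. By Lemmas 3.1 and 3.2(i), the average is at least $c/N$. Returning to the original prior, we obtain the bound $cN^{2/p-2}$ from Hölder's inequality and (15). ∎

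## 6. Conclusions

The results of [14] give $E\|\hat f_n-f\|_p^2=O(n^{-1/3})$ for $p\ge2$, since for functions of a given bandwidth the $L^2$ norm dominates these norms. Corollary 4.1 determines, up to constants, how far this can be improved for every $p>2$. For finite $p>2$, the rates in Theorems 5.1 and 5.2 are slower than (2) by a power of $n$, so both the design and the type of estimator must change. For $p=\infty$, a uniform design with a suitable window already allows the optimal rate. Theorem 5.2 with $p=2$ also shows that no linear estimator improves the integrated rate of [14].

For equidistant designs, Pawlak and Stadtmüller [11], [12] obtained the pointwise rate $n^{-2/3}$, and $n^{-2\gamma/(2+\gamma)}$ under long range dependence. Theorem 2.1 bounds the expected supremum of the squared error over the whole line by $C(\ln n/n)^{2/3}$, for every $\gamma$. That a random design can largely neutralize long memory is known from [5].

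Several other works are close in method. Estimation of functions of bounded variation from indirect data is treated in [2], and recovery from Fourier samples of varying density in [8] and [16]. There the loss is measured on the side where the smoothness is assumed, which here would mean on $F$. Belitser [1] optimized the allocation of measurements for minimax linear estimation over ellipsoids and hyperrectangles. The bound (9) has the form of the Donoho–Johnstone rate [4] for an $\ell^2$ ball under $\ell^r$ loss, and Lemma 1.2 carries it over to Fourier coefficients of measures. By Corollary 4.2, $p=6$ is the only exponent above $2$ at which $\mathcal F$ is harder to estimate than its Sobolev subclass $\mathcal F_2$.

Our lower bounds are proved for independent observation points, so sequential designs are not covered. The estimator uses $\Omega$ and $M$ and involves exponentially many functionals. We do not know whether the rates (2) can all be attained in polynomial time.
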